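# CHAOS IN RECURSIVE CONTRACTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which laws of motion the Pareto weights of a recursive contract can follow when participation constraints are the only intertemporal link. Let three agents with the same strictly concave utility over two goods take turns holding the large share of a constant endowment. For suitable preferences and endowments, the relative price along the unique optimal contract follows, up to an affine change of units, any prescribed interval map with Lipschitz constant below $\beta^{-1/2}$. Chaos is therefore possible at every discount factor $\beta$. A similar result holds under i.i.d. shocks, with three goods and agent-specific utilities. With $n$ agents and $n$ goods, any Lipschitz recurrence of order $n-2$ can occur if $\beta$ is small enough. In concave problems with finitely many Markov states, no capital, unique static optima and strictly feasible constraints, the entropy of optimal contracts is at most $\frac{n-2}{2}\log(1/\beta)$. For all $n\ge3$ and $\beta$, open sets of two-good economies with periodic endowments come arbitrarily close to this bound.

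## 1 Introduction

Marcet and Marimon (2011, 2019) make contracting problems recursive by adding the planner's Pareto weights to the state. Under participation constraints this co-state obeys $\mu'=\mu+\gamma$, where $\gamma\ge0$ is the vector of current multipliers. The rule looks restrictive. No weight ever falls, and an agent's weight rises only when his constraint binds, by just enough to keep him in the contract. In the two-agent economies of Thomas and Worrall (1988) and Kocherlakota (1996), a binding constraint erases the past.

But $\gamma$ is endogenous, so it is not clear how much the rule restricts. We ask which laws of motion it permits when there is no capital, or any other physical state, to carry the dynamics.

We find that a third agent and a second good are enough to generate any interval map whose slope is below $\beta^{-1/2}$ in absolute value. The agents can have identical preferences, and the aggregate endowment can be constant. The planner's problem is strictly concave, and both the contract and its multipliers are unique. The resulting chaos is thus a property of the efficient allocation and involves no selection among equilibria. It occurs for an open set of initial weights. We extend the construction to higher-order recurrences and to i.i.d. shocks.

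We then determine how complex a contract can be. For concave problems with $n$ agents, finitely many Markov states, unique static optima and strictly feasible constraints, the supremum of the entropy is exactly $\frac{n-2}{2}\log(1/\beta)$. One dimension is lost because only relative weights matter, and another because the weights move only when some agent is held to his outside option. Two goods suffice to approach this supremum.

Our economies are built to fit a given law of motion, and their fluctuations have small amplitude. We make no claim about calibrated models.

Section 2 formulates the question and Section 3 presents the two examples on which the constructions rest. Sections 4 and 5 contain the results, and Section 6 discusses related work. The longer proofs are in the Appendix.

## 2 Formulating contracts as laws of motion for the co-state

There are $n\ge2$ agents, a discount factor $\beta\in(0,1)$, and a Markov chain $\{s_t\}$ with a given initial state. A *plan* chooses an action $a_t\in A(s_t)$ after every history of positive probability. Let $h^j(a,s)$ be agent $j$'s current utility, net of the current utility of his outside option. The vector of *surpluses* is
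$$v_t=\mathrm E_t\sum_{k\ge0}\beta^k h(a_{t+k},s_{t+k}),$$
and a plan is *sustainable* if $v_t\ge0$ at all dates and histories. For $\mu\in R^n_+\setminus\{0\}$ the planner solves
$$\mathbf{PP}_\mu\qquad W(\mu,s_0)=\max\{\mu\cdot v_0:\ \text{the plan is sustainable}\}.$$
This is the problem of Marcet and Marimon with participation constraints only and no physical state. Their saddle-point functional equation becomes
$$\mathbf{SPFE}\qquad W(\mu,s)=\min_{\nu\ge\mu}F(\nu,s),\qquad F(\nu,s)=\max_{a\in A(s)}\nu\cdot h(a,s)+\beta\,\mathrm E[W(\nu,s')\mid s],$$
where $\nu=\mu+\gamma$. A *co-state path* is a process in which $\mu_{t+1}$ attains this minimum at $(\mu_t,s_t)$. Thus $\mu_{t+1}$ is known at date $t$. We write $|\mu|=\sum_j\mu^j$.

In an *exchange economy* there are $L$ goods. Agent $j$ has an endowment $y_j(s)\in R^L_{++}$ and a utility $u_j$ on $R^L_+$. An action is a division $(c_1,\dots,c_n)$ of the aggregate endowment. The outside option is autarky, so $h^j=u_j(c_j)-u_j(y_j(s))$. We call a utility *regular* if it is $C^1$, strictly increasing and strictly concave. At an interior optimum, *relative prices* are the common marginal rates of substitution.

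## 3 Two examples

### 3.1 Agents who take turns

At date $t$, say that agent $(t-k)\bmod n$ has *age* $k$, for $k=0,\dots,n-1$. Fix $g\in(1,1/\beta)$ and let every agent have the utility $u_0(c)=\sum_l\log c_l$. In the *benchmark plan*, an agent of age $k$ consumes $g^{-k}$ of each good. His endowment of each good is
$$y^k=\lambda g^{-k}\quad(k\ge1),\qquad y^0=1+(1-\lambda)\sum_{k=1}^{n-1}g^{-k},$$
where $\lambda\in(0,1)$ solves
$$\log\Big(1+(1-\lambda)\sum_{k=1}^{n-1}g^{-k}\Big)+\Big(\sum_{k=1}^{n-1}\beta^k\Big)\log\lambda=0 .$$
Such a $\lambda$ exists. The left side vanishes at $1$, has negative derivative there because $\beta<1/g$, and tends to $-\infty$ at $0$.

By the choice of $\lambda$, the benchmark surplus is zero at age $0$ and positive at every other age. The plan is supported by raising the weight of the agent of age $0$ to $m_t=g^t$ at date $t$. The shadow gross interest rate is $1/(\beta g)$.

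We will perturb this sequence. Say that an economy *generates* the positive numbers $(m_t)_{t\ge1-n}$ if the following holds. Whenever $\mu_0$ gives weight $m_{-k}$ to each age $k\ge1$ and any weight in $[0,m_0]$ to age $0$, the co-state path is unique, and $\mu_{t+1}$ gives weight $m_{t-k}$ to the agent whose age at date $t$ is $k$.

### 3.2 What a second good does

A higher weight for the agent of age $0$ raises his future utility. Since his constraint binds, his current utility must fall. To make a higher weight go with a lower utility, without giving up concavity, we use a second good.

A *triple* $(c,q,U)$ specifies a bundle, a gradient and a utility level. For an ordered pair of triples, let
$$D=U+q\cdot(\tilde c-c)-\tilde U .$$
Concavity requires $D\ge0$. We write $\Delta$ for the second value minus the first, and put $\phi(x)=x+x^2/2$, so that
$$\Delta\phi(x)-(1+x)\Delta x=\tfrac12(\Delta x)^2. \tag{1}$$
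Consider triples of the form
$$c=\bar c+\big(e+b\phi(x),\,-bx\big),\qquad q=(1,\,1+x)/\sigma,\qquad U=u_0(\bar c)+w, \tag{2}$$
where $\bar c$ and $b$ are constant, while $x,e,w$ and $\sigma>0$ vary. By (1),
$$\sigma D=\Delta e-\sigma\Delta w+\tfrac b2(\Delta x)^2. \tag{3}$$
The first two terms are those of a one-good economy. The last comes from trade in the second good, and this trade clears if the coefficients $b$ sum to zero across agents. An agent with concavity to spare can therefore pass some of it to an agent who lacks it.

## 4 The relationship between participation constraints and laws of motion

### 4.1 Basic structure and assumptions

**A1.** The chain has finitely many states, each $A(s)$ is a compact convex subset of a Euclidean space, and $h(\cdot,s)$ is continuous and concave.

**A2.** For every $s$ and $\nu\in R^n_+\setminus\{0\}$, the function $\nu\cdot h(\cdot,s)$ has a unique maximizer $a(\nu,s)$.

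**A3.** There is $\eta>0$ such that, from every initial state, some plan has $v_t^j\ge\eta$ for all $j$ and $t$.

Finite-state exchange economies with regular utilities satisfy **A1** and **A2**. The first lemma collects standard properties of the saddle-point method. They concern the conditions
$$\mu_{t+1}\ge\mu_t,\qquad(\mu_{t+1}-\mu_t)\cdot v_t=0,\qquad a_t\in\arg\max_a\ \mu_{t+1}\cdot h(a,s_t). \tag{4}$$

**Lemma 1.** Assume **A1** and **A3**.

*i)* $\mathbf{PP}_\mu$ has a solution, $W$ satisfies **SPFE**, and $F(\nu,s)\ge\eta|\nu|$.

*ii)* Any solution and any co-state path from the same $\mu_0$ satisfy (4), and the continuation of the solution at date $t$ solves $\mathbf{PP}_{\mu_t}$.

*iii)* A sustainable plan is optimal if it satisfies (4) for some process with $\mu_{t+1}$ known at $t$ and $\beta^t\mathrm E|\mu_t|\to0$.

*iv)* In both cases, every sustainable plan $\tilde a$ satisfies
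$$\mu_0\cdot(v_0-\tilde v_0)\ge\mathrm E\sum_{t\ge0}\beta^t\ell_t,\qquad \ell_t=\mu_{t+1}\cdot\big(h(a_t,s_t)-h(\tilde a_t,s_t)\big)\ge0 . \tag{5}$$
In particular, the solution is unique under **A2**.

**Lemma 2.** Consider a bounded family of triples with $c\ge0$, in which the coordinates of $q$ are bounded below by a positive number. Suppose that, for some $\theta>0$, all ordered pairs satisfy
$$D\ge\theta\big(\|\Delta q\|^2+\|\Delta c\|^2\big). \tag{6}$$
Then some regular $u$ has $u(c)=U$ and $\nabla u(c)=q$ for every triple. Under the *weak form* $D\ge\theta\|\Delta q\|^2$, the same holds with $u$ concave, $C^1$ and strictly increasing.

**Lemma 3.** Consider a finite-state exchange economy with concave, $C^1$, strictly increasing utilities.

*i)* **A3** holds if, from every initial state, there is a sustainable plan with finitely many values such that $u_j$ is never affine on the segment from $c_{j,t}$ to $y_j(s_t)$.

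*ii)* Assume **A3**. Let a sustainable plan have strictly positive consumption, and let $\mu_{t+1}\gg0$ be known at $t$. Suppose that $\mu^j_{t+1}\nabla u_j(c_{j,t})$ does not depend on $j$, that the first two conditions in (4) hold, that some agent has positive surplus at every date, and that $\beta^t\mathrm E|\mu_t|\to0$. Then the plan is optimal and $(\mu_t)$ is the unique co-state path.

**Proofs:** See Appendix A.

We will verify (6) by *gluing*. Suppose a family consists of finitely many groups, each satisfying (6). Suppose also that each group is either a fixed compact set or shrinks to a single triple as a parameter $\varepsilon\to0$. If $D>0$ for all ordered pairs of limit triples from different groups, then $D$ is bounded away from zero across groups for small $\varepsilon$. The whole family then satisfies (6), with a smaller $\theta$. The same is true of the weak form.

When we perturb the benchmark of Section 3.1, one group will always be
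$$\mathcal G_0=\{(c,\nabla u_0(c),u_0(c)):c\in C\}.$$
Here $C$ is the box $[\rho_0,1/\rho_0]^L$ with the open $\rho_0$-balls around the benchmark bundles removed. We take $\rho_0$ so small that the closed balls are disjoint and lie in the box, and each endowment bundle either lies in $C$ or is a benchmark bundle. This group satisfies (6), because $u_0$ is smooth and strongly concave on the box.

Each other group will contain, and shrink to, the triple of $u_0$ at its own benchmark bundle. Strict concavity of $u_0$ then permits gluing. The fitted utility agrees with $u_0$, in level and gradient, at all benchmark and endowment bundles. Hence benchmark surpluses are unchanged, and Lemma 3*i)*, applied to the benchmark plan, gives **A3**.

### 4.2 Three agents

**Theorem 1 (interval maps).** Let $f:[0,1]\to[0,1]$ have Lipschitz constant $\kappa$, with $\beta\kappa^2<1$, and let $z^*$ be a fixed point of $f$. There are $g>1$, $\varepsilon>0$ and an exchange economy satisfying **A1–A3**, with three agents, two goods, a common regular utility, a constant aggregate endowment and individual endowments of period three, such that the following holds.

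For any $z\in[0,1]$, put $x_t=\varepsilon(f^t(z)-z^*)$. The economy generates the weights
$$m_{-2}=1,\qquad m_{t-1}=g(1+x_t)\,m_{t-2}\quad(t\ge0),$$
and along the optimal contract the relative price of the second good is $1+x_t$.

Notice that the initial weights covered by the theorem, together with their positive multiples, form a set with non-empty interior in $R^3_+$.

**Proof:** Choose $g>1$ with $\beta g<1$ and $\beta g\kappa^2<1$, and take the endowments of Section 3.1. Let $x=\varepsilon(z-z^*)$ and $x'=\varepsilon(f(z)-z^*)$. The map $x\mapsto x'$ fixes $0$ and has Lipschitz constant $\kappa$. For age $k$, use the triples (2) with $\bar c=g^{-k}(1,1)$ and the following values, where $b>0$ is small.

| $k$ | $\sigma^k$ | $w^k$ | $e^k$ | $b_k$ |
|---|---|---|---|---|
| 0 | $1+x'$ | $-\beta x'$ | $-\beta\phi(x')$ | $\beta\kappa^2+b$ |
| 1 | $1/g$ | $x+\beta g\phi(x')$ | $x/g+\beta\phi(x')$ | $b$ |
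| 2 | $1/(g^2(1+x))$ | $-g\phi(x)$ | $-x/g$ | $-\beta\kappa^2-2b$ |

The last two columns sum to zero, so both markets clear. By (1) and (3),
$$2\sigma^0D=b_0(\Delta x)^2-\beta(\Delta x')^2,\qquad 2\sigma^1D=b(\Delta x)^2,\qquad 2\sigma^2D=\Big(\frac1{g(1+x)}+b_2\Big)(\Delta x)^2 .$$
Since $\beta\kappa^2<1/g$, all three are at least $b(\Delta x)^2$ when $b$ and $\varepsilon$ are small. Bundles and gradients are Lipschitz in $x$, so each age group satisfies (6). At $x=0$ the triples are those of the benchmark. Gluing with $\mathcal G_0$ and applying Lemma 2 gives one regular utility for all agents, and **A3** holds.

Now use the allocation with $x=x_t$ at date $t$. Over the three periods that begin at age $0$, an agent's discounted utility differs from the benchmark by
$$-\beta x_{t+1}+\beta\big(x_{t+1}+\beta g\phi(x_{t+2})\big)-\beta^2g\phi(x_{t+2})=0 .$$
His surplus at age $0$ is therefore exactly zero. Surpluses at the other ages are within $O(\varepsilon)$ of their positive benchmark values. Moreover,
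$$m_{t-k}\,q^k=g\,m_{t-1}(1,\,1+x_t),\qquad k=0,1,2 .$$
For small $\varepsilon$ we have $g(1-\varepsilon)>1$ and $\beta g(1+\varepsilon)<1$. Thus $m_t$ increases and $\beta^tm_t\to0$. Lemma 3*ii)* completes the proof. ■

For $\kappa>1$, the sawtooth map $f_\kappa(z)=\operatorname{dist}(\kappa z,2\mathbb Z)$ on $[0,1]$ has slopes $\pm\kappa$, and hence topological entropy $\log\kappa$ (Misiurewicz and Szlenk, 1980). Taking $1<\kappa<\beta^{-1/2}$ gives chaos at any discount factor. The logistic map $4z(1-z)$ can be generated whenever $\beta<1/16$.

### 4.3 Any number of agents

With more agents, the weights can store more of the past. We keep every $(n-1)$th weight on trend, as a yardstick for the others.

**Theorem 2 (recurrences).** Let $n\ge3$, $N=n-1$ and $1<g<1/\beta$. Let $I$ be a compact interval containing $0$, and let $K\subset\{1,\dots,N\}$ be a non-empty set of lags. Put $f_0=0$. For $r=1,\dots,N-1$, let $f_r:I^K\to I$ satisfy $f_r(0)=0$ and
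$$|f_r(\xi)-f_r(\tilde\xi)|\le\sum_{l\in K}\kappa_l|\xi_l-\tilde\xi_l|,\qquad\text{where }\kappa_l>0\text{ and }\sum_{l\in K}\kappa_l(\beta g)^{l/2}<1 .$$
There are $\varepsilon>0$ and an exchange economy satisfying **A1** and **A3**, with $n$ agents, $1+|K|$ goods and endowments of period $nN$, that generates $m_t=g^t(1+\varepsilon z_t)$ whenever
$$z_{-N}=0,\qquad z_{1-N},\dots,z_{-1}\in I,\qquad z_t=f_{t\bmod N}\big((z_{t-l})_{l\in K}\big)\quad(t\ge0).$$
The agents have a common concave, $C^1$, strictly increasing utility. It can be taken regular if $K=\{1,\dots,N\}$.

**Proof:** See Appendix B.

**Corollary 2.1.** Let $\Psi:[0,1]^{n-2}\to[0,1]$ satisfy $|\Delta\Psi|\le\kappa\sum_i|\Delta z_i|$, with $\kappa>0$ and $\kappa\sum_{l=1}^{n-1}\beta^{l/2}<1$. In some economy with $n$ agents, $n$ goods and a common regular utility, the detrended weights $g^{-t}m_t$, at dates not divisible by $n-1$, follow the recurrence $z_i=\Psi(z_{i-1},\dots,z_{i-n+2})$ from arbitrary initial values, up to an affine change of units.

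**Proof:** Translate a solution of $\Psi(z,\dots,z)=z$ to the origin. Take $K=\{1,\dots,N\}$ and $g$ close to $1$. Any $N$ consecutive dates contain exactly one multiple of $N$. Let $f_r$ apply $\Psi$ to the other $n-2$ lags. ■

### 4.4 Independent shocks

The agents need not take turns by the calendar. The weights themselves can record whose turn it is.

**Theorem 3 (i.i.d. shocks).** Let $f:[0,1]\to[0,1]$ have Lipschitz constant $\kappa$, with $\kappa^2<3/\beta-2$, and let $f(z^*)=z^*$. There are $g>1$, $\varepsilon>0$ and an exchange economy satisfying **A1–A3**, with three agents, three goods, regular agent-specific utilities, a constant aggregate endowment and i.i.d. shocks uniform on three states, such that the following holds.

For every $z\in[0,1]$ there are initial weights from which the co-state path is unique and moves in this way. At each date $t\ge1$, independently and with probability $1/3$, the lowest weight jumps to the top. Otherwise no weight moves. The $i$th jump multiplies the largest weight in the economy by
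$$g\big(1+\varepsilon(f^{i+1}(z)-z^*)\big).$$

**Proof:** See Appendix C.

## 5 Entropy and the discount factor

We measure complexity by what an observer who sees all the shocks must still be told in order to track the contract. Fix $s_0$ and a set $M$ of initial weights. A *$(T,\epsilon)$-list* assigns to each history $s^{T-1}$ a finite set of action sequences of length $T$. For every $\mu_0\in M$, with probability at least $1-\epsilon$, the optimal actions must stay within $\epsilon$ of one of the assigned sequences at all dates $t<T$.

The size of a list is the largest number of sequences assigned to one history. If $\mathcal N(T,\epsilon)$ is the least possible size, the *entropy* is
$$H(M)=\lim_{\epsilon\to0}\limsup_{T\to\infty}\frac1T\log\mathcal N(T,\epsilon).$$
With deterministic shocks this is the usual spanning-set definition of topological entropy. We write $H$ when $M$ contains all weights.

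Say that $M$ *grows at rate* $g$ if, for some $c>0$, every $\mu_0\in M$ has a co-state path with $|\mu_t|\ge cg^t|\mu_0|$ at all dates and histories. Every set grows at rate $1$.

**Theorem 4 (upper bound).** Assume **A1–A3**. If $M$ grows at rate $g\in[1,1/\beta)$, then
$$H(M)\le\frac{n-2}{2}\log\frac1{\beta g}.$$
In particular, $H\le\frac{n-2}2\log(1/\beta)$.

**Proof:** Let $V_s$ be the set of $v\ge0$ that are weakly dominated by the initial surplus of a sustainable plan from $s$. Each face $V_s^j=\{v\in V_s:v^j=0\}$ is a compact convex subset of a copy of $R^{n-1}$. Let $R$ bound the norms of all these points.

We first approximate the faces, by the method of Dudley (1974) and Bronshtein and Ivanov (1975). For $\rho\in(0,1)$, take a $\sqrt\rho$-net of the sphere of radius $R+1$ in $R^{n-1}$, with $O(\rho^{-(n-2)/2})$ points, and project it onto $V_s^j$. Call the resulting set $Z_s^j$.

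Let $v$ maximize a unit vector $\nu$ on $V_s^j$. Choose $\alpha\ge1$ so that $z=v+\alpha\nu$ lies on the sphere. Let $z'$ be a net point within $\sqrt\rho$ of $z$, with projection $v'$. Since $(z'-v')\cdot(v-v')\le0$,
$$\alpha\,\nu\cdot(v-v')\le(z-z')\cdot(v-v')-\|v-v'\|^2\le\rho .$$
Thus every linear function of norm at most one has a maximum on $Z_s^j$ within $\rho$ of its maximum on $V_s^j$. To each point of $Z_s^j$ attach a sustainable plan whose initial surplus dominates that point.

Fix $\epsilon>0$. By **A2** and compactness, there is $\omega>0$ such that
$$\|a-a(\nu,s)\|\ge\epsilon\quad\Longrightarrow\quad\nu\cdot\big(h(a(\nu,s),s)-h(a,s)\big)\ge\omega|\nu| .$$
Take $\rho=\epsilon\omega c(\beta g)^T$, with $T$ large, and normalize $|\mu_0|=1$.

Let $\tau$ be the first date at which some surplus is zero. By (4), $\mu_t=\mu_0$ for $t\le\tau$, and $a_t=a(\mu_0,s_t)$ for $t<\tau$. If $\tau<T$, then $v_\tau$ lies in some face $V^j_{s_\tau}$. One of the attached plans therefore has $\mu_\tau\cdot(v_\tau-\tilde v_\tau)\le\rho$, and (5) gives
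$$\mathrm E_\tau\sum_{t\ge\tau}\beta^{t-\tau}\ell_t\le\rho .$$
If the two plans differ by more than $\epsilon$ at some date in $[\tau,T)$, this sum is at least $\omega c(\beta g)^T$. By Markov's inequality, that event has conditional probability at most $\epsilon$.

Finally, take a finite $\epsilon$-net of $\prod_sA(s)$, viewed as a set of stationary decision rules. For each history, list all sequences that follow one of these rules until some date and one of the attached plans from then on. This is a $(T,\epsilon)$-list. Its size is at most $C_\epsilon(T+1)(\beta g)^{-T(n-2)/2}$. ■

In the benchmark, $1/(\beta g)$ is the shadow gross interest rate. The bound can thus be read as half the log interest rate for each agent beyond the second. It also shows that the slope restriction in Theorem 1 has the best possible constant.

**Corollary 4.1.** The conclusion of Theorem 1 holds for the sawtooth map $f_\kappa$, $\kappa>1$, if $\beta\kappa^2<1$. It fails if $\beta\kappa^2>1$.

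**Proof:** The first claim is Theorem 1. For the second, marginal rates of substitution of a regular utility are uniformly continuous on feasible allocations. The conclusion of Theorem 1 therefore implies $H\ge\log\kappa$, whereas Theorem 4 gives $H\le\frac12\log(1/\beta)$. ■

The last theorem shows that two goods are enough to approach the bound, and that no exact tuning of preferences is needed. Two exchange economies with the same shock process are *close* if their endowments are close and their utilities are uniformly close on a fixed large box.

**Theorem 5 (the bound is sharp, robustly).** Let $n\ge3$, $g_0\in[1,1/\beta)$ and $H_0<\frac{n-2}2\log\frac1{\beta g_0}$. There is a two-good exchange economy $\mathcal E$, with periodic endowments and a common concave utility $u$, with the following property. Every sufficiently close economy with regular utilities satisfies **A1–A3** and has a set $M$ that grows at rate $g_0$, with $H(M)>H_0$.

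**Proof:** See Appendix D.

These nearby economies include those with the common regular utility $u+\rho\sum_l\log(1+c_l)$, for small $\rho>0$. Taking $g_0=1$ gives the following.

**Corollary 5.1.** For all $n\ge2$ and $\beta\in(0,1)$, the supremum of $H$ over problems satisfying **A1–A3** is $\frac{n-2}2\log(1/\beta)$. The supremum is unchanged if we allow only two-good exchange economies with periodic endowments and a common regular utility.

## 6 Related work

Research on the saddle-point method has concentrated on when it is valid and on how to recover a policy from it. See Marimon, Messner and Pavoni (2011), Cole and Kubler (2012), Pavoni, Sleet and Messner (2018), Marimon and Werner (2021), Bloise and Siconolfi (2022), and Shen, Kübler and Zhou (2025). Our question arises even when these difficulties are absent. Lemma 1 belongs to this theory and is proved here only for completeness.

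Thomas and Worrall (1988), Kocherlakota (1996), and Ligon, Thomas and Worrall (2002) describe the updating of efficient two-agent contracts. The case $n=2$ of Theorem 4 reflects the loss of memory that they find. Gu, Mattesini, Monnet and Wright (2013) obtain cycles and chaos under limited commitment, and Bethune, Hu and Rocheteau (2018) obtain a continuum of credit cycles. Those dynamics arise among multiple equilibria with self-fulfilling debt limits. We know of no earlier result that realizes a prescribed law of motion as the unique efficient contract of an exchange economy.

The closest precedents are in optimal growth. Boldrin and Montrucchio (1986) showed that any smooth map is an optimal policy if discounting is heavy enough. Mitra and Sorger (1999a,b) treated Lipschitz maps and exact discount factor restrictions. The threshold $\beta\kappa^2<1$, and the idea of fitting primitives to supporting prices, come from that literature. There, one is free to choose a return function of current and future capital. Here there is no capital, the state can only increase, markets must clear, and in Theorems 1 and 2 one utility function must serve every agent in every role.

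That discounting bounds entropy is due to Montrucchio and Sorger (1996) and Mitra (1998); see also Sorger (2009). Their arguments also rest on value-loss inequalities such as (5). What is particular to contracts in Theorems 4 and 5 is the count $n-2$ under arbitrary finite Markov shocks, the role of the growth of the co-state, and the robust approach to the bound with two goods.

Lemma 2 is a differentiable form of Afriat's (1967) construction and is known in convex analysis; compare Azagra and Mudarra (2017). Representing a utility possibility set by an exchange economy, as we do in Appendix C, goes back to Billera and Bixby (1973).

## 7 Concluding remarks

The rule $\mu'=\mu+\gamma$ gives a simple account of each step of a contract, but it does not make the resulting path simple. With three agents and two goods, efficient allocations can depend sensitively on initial weights even though the environment is periodic and the problem strictly concave. Under our assumptions, the largest possible rate of this sensitivity is determined by the number of agents and the discount factor.

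We have not shown that the supremum in Corollary 5.1 is attained, or that it can be approached under i.i.d. shocks. Nor do we know whether Theorem 3 holds with two goods or with identical preferences.

## APPENDIX

### Appendix A (Proofs of Lemmas 1–3)

**Proof of Lemma 1:** *i)* Sustainable plans form a non-empty compact set in the product topology, and $v_0$ is continuous, so a solution exists. On the convex set of plans with $v_t\ge0$ for $t\ge1$, the maximum of $\nu\cdot v_0$ is $F(\nu,s_0)$. By **A3**, this maximum is at least $\eta|\nu|$, and Slater's condition holds for the $n$ remaining constraints $v_0\ge0$. Lagrange duality gives **SPFE**.

*ii)* For a solution and a minimizer $\mu_1$,
$$F(\mu_1,s_0)=W(\mu_0,s_0)=\mu_0\cdot v_0\le\mu_1\cdot v_0\le F(\mu_1,s_0).$$
Equality throughout gives (4) at date $0$ and optimality of every continuation for $\mu_1$. The claim follows by induction.

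*iii)* and *iv)* Put $G_t=\mu_t\cdot(v_t-\tilde v_t)$. By (4),
$$G_t=\mu_{t+1}\cdot(v_t-\tilde v_t)+(\mu_{t+1}-\mu_t)\cdot\tilde v_t\ge\ell_t+\beta\,\mathrm E_tG_{t+1}.$$
In case *ii)* we have $G_T\ge0$, and in case *iii)* we have $\beta^T\mathrm EG_T\to0$. Iterating gives (5), and hence optimality in case *iii)*. If $\tilde a$ is also optimal, every $\ell_t$ vanishes, so $\tilde a=a$ under **A2**. ■

**Proof of Lemma 2:** Under the weak form, define on $R^L$
$$u_1(b)=\inf_{(c,q,U)}\big\{U+\theta\|q\|^2+q\cdot(b-c-2\theta q)\big\},\qquad u(x)=\max_b\Big\{u_1(b)-\frac{\|b-x\|^2}{4\theta}\Big\}.$$
At $\tilde b=\tilde c+2\theta\tilde q$, the expression in the infimum exceeds $\tilde U+\theta\|\tilde q\|^2$ by $D-\theta\|\Delta q\|^2\ge0$. Hence $u_1(\tilde b)=\tilde U+\theta\|\tilde q\|^2$, with supergradient $\tilde q$.

The Moreau envelope $u$ is concave and $C^1$. At $x=\tilde c$ the maximum is attained at $\tilde b$, which gives $u(\tilde c)=\tilde U$ and $\nabla u(\tilde c)=\tilde q$. Its gradients lie in the closed convex hull of the vectors $q$, so it is strictly increasing.

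Under (6), let $\psi(c)=\sum_l\log(1+c_l)$, and replace each triple by $(c,\,q-\rho\nabla\psi(c),\,U-\rho\psi(c))$. This lowers $D$ by at most $\rho\|\Delta c\|^2/2$ and changes $\Delta q$ by at most $\rho\|\Delta c\|$. For small $\rho>0$, the new family satisfies the weak form and its gradients are bounded below by a positive number. Fit it, and add $\rho\psi$. ■

**Proof of Lemma 3:** *i)* Average the plan with autarky. Each flow surplus then exceeds half of its original value by a uniform positive amount, which gives **A3**.

*ii)* The gradient condition gives the third part of (4), so the plan is optimal by Lemma 1*iii)*. By Lemma 1*ii)*, every co-state path satisfies (4) with this plan. The interior allocation at date $t$ determines $\mu_{t+1}$ up to scale. The weight of an agent with positive surplus does not change, and this fixes the scale. Uniqueness follows by induction. ■

### Appendix B (Proof of Theorem 2)

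Put $\delta=\beta g$ and $x_t=\varepsilon z_t$. This rescaling leaves the Lipschitz constants unchanged. Label the goods by $\{0\}\cup K$, and call $r=t\bmod N$ the *season*.

In the benchmark of Section 3.1, multiply all endowments and consumptions of the goods $l\in K$ by $1+r$. Logarithmic surpluses are unchanged, and distinct pairs $(k,r)$ now have distinct benchmark bundles $\bar c^{k,r}$.

**Constants.** Choose $\alpha_1,\dots,\alpha_N>0$ and set $\alpha_0=-\sum_{k=1}^N\delta^k\alpha_k$, in such a way that
$$\chi=|\alpha_0|\sum_{l\in K}\kappa_l^2/\alpha_l<1 .$$
This is possible: if $\alpha_l=\kappa_l\delta^{-l/2}$ for $l\in K$ and the other $\alpha_k$, $k\ge1$, tend to zero, then $\chi\to(\sum_l\kappa_l\delta^{l/2})^2<1$.

Write $x^k=x_{t-k}$. In a given season, $x^0$ is a function of $(x^l)_{l\in K}$, and the Cauchy–Schwarz inequality gives
$$|\alpha_0|(\Delta x^0)^2\le\chi\sum_{l\in K}\alpha_l(\Delta x^l)^2. \tag{7}$$
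For $l\in K$ and $0\le k\le N$, put
$$b_{0l}=\chi\alpha_l+b,\qquad b_{ll}=-\chi\alpha_l-Nb,\qquad b_{kl}=b\ \text{ otherwise}.$$
Here $b>0$ satisfies $(N+1)b\le(1-\chi)\min_{k\ge1}\alpha_k$. Notice that $\sum_kb_{kl}=0$.

Finally, let
$$R_t=\sum_{k=1}^N\Big(\sum_{j=k}^N\delta^{j-k}\alpha_j\Big)\phi(x_{t-k}).$$
Comparing coefficients,
$$\sum_{k=0}^N\alpha_k\phi(x_{t-k})=R_t-\delta R_{t+1}. \tag{8}$$

**Triples.** Call age $k$ a *yardstick* at date $t$ if $N$ divides $t-k$, in which case $x^k=0$. When $r\neq0$, age $r$ is the only yardstick. When $r=0$, ages $0$ and $N$ are the yardsticks.

For every age, let $\sigma^k=g^{-k}(1+x^k)$. For an age that is not a yardstick, let
$$e^k=\alpha_k\phi(x^k),\qquad w^k=g^k\alpha_kx^k .$$
For a yardstick, let $w^k=g^ke^k$, where
$$e^0=\delta R_{t+1},\qquad e^k=\delta R_{t+1}-R_t\ \ (0<k<N),\qquad e^N=-R_t .$$
By (8), $\sum_ke^k=0$. Define
$$c_0^k=g^{-k}+e^k+\sum_{l\in K}b_{kl}\phi(x^l),\qquad c_l^k=(1+r)(g^{-k}-b_{kl}x^l),$$
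$$q_0^k=\frac1{\sigma^k},\qquad q_l^k=\frac{1+x^l}{(1+r)\sigma^k},\qquad U^k=u_0(\bar c^{k,r})+w^k .$$
All markets clear. In each season these are Lipschitz functions of $(x^1,\dots,x^N)$, and at the origin they give the benchmark triples.

**Concavity.** Fix $(k,r)$. By (1), $\Delta e^k-\sigma^k\Delta w^k=\frac12\alpha_k(\Delta x^k)^2$; for a yardstick both sides are zero. As in (3),
$$2\sigma^kD=\alpha_k(\Delta x^k)^2+\sum_{l\in K}b_{kl}(\Delta x^l)^2 .$$
For $k\ge1$, this is at least $b\sum_{l\in K\cup\{k\}}(\Delta x^l)^2$. For $k=0$, it is at least $b\sum_{l\in K}(\Delta x^l)^2$, by (7).

In each case $q^k$ is a Lipschitz function of the variables in the lower bound, so the weak form of (6) holds. If $K=\{1,\dots,N\}$, the same is true of $c^k$, and (6) holds. Gluing with $\mathcal G_0$ and applying Lemma 2 gives the utility and **A3**.

**Optimality.** Consider the agent who has age $0$ at date $t$. Over his next $n$ periods, his discounted utility differs from the benchmark by $x_t\sum_k\delta^k\alpha_k=0$ if $N$ does not divide $t$. If $N$ divides $t$, the difference is
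$$\delta R_{t+1}+\sum_{k=1}^{N-1}\delta^k(\delta R_{t+k+1}-R_{t+k})-\delta^NR_{t+N}=0 .$$
So the surplus is zero at age $0$, and it is positive at the other ages for small $\varepsilon$. Furthermore, $m_{t-k}/\sigma^k=g^t$ for every $k$, the sequence $m_t$ increases for small $\varepsilon$, and $\beta^tm_t\to0$. Lemma 3*ii)* applies. ■

### Appendix C (Proof of Theorem 3)

Index agents and shocks by $\mathbb Z_3$. Put $\pi_0=1-2\beta/3$ and $\pi_1=\beta/3$, so that $\pi_1\kappa^2<\pi_0$. Choose $g>1$ so close to $1$ that
$$\beta g<1,\qquad g\pi_1\kappa^2<\pi_0,\qquad\tfrac{2\beta}3(g^2+g+1)<g+1. \tag{9}$$
Define $x$ and $x'$ as in the proof of Theorem 1.

In *phase* $i$, agent $i-k$ has age $k$. If the next shock is $i+1$, the phase advances to $i+1$ and $x$ becomes $x'$. Otherwise nothing changes. The initial phase is $s_0$.

**Utility vectors.** For a small $\zeta>0$, we assign to ages $0,1,2$ the lifetime utilities
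$$V^0=0,\qquad V^1(x)=\zeta+x,\qquad V^2(x)=-1-g\phi(x).$$
These are delivered by the flow utilities $U^k(x)=\pi_0V^k(x)-\pi_1V^{k+1}(x')$, where $V^3=V^0$. Give the three ages the weights
$$\nu(x)=\big(g^2(1+x)(1+x'),\ g(1+x),\ 1\big).$$
Within a phase, (1) gives
$$\nu\cdot(U-\tilde U)=\tfrac g2\big[\pi_0(\Delta x)^2-g\pi_1(1+x)(\Delta x')^2\big].$$
By (9), this is at least a positive multiple of $(\Delta x)^2$ for small $\varepsilon$.

To compare different phases, set $x=\zeta=0$. Then $U=(0,\pi_1,-\pi_0)$ and $\nu\cdot U=g\pi_1-\pi_0<0$. The two cyclic shifts of $U$ give $g(g\pi_1-\pi_0)$ and $\pi_1-g^2\pi_0$, and both are strictly smaller. Fix $\zeta>0$ small enough to preserve these inequalities.

From now on, index the coordinates of $U$ and $\nu$ by agents. For a large $B$, let the autarky flow $Z(s)$ give $2\beta B/3$ to agent $s$ and $2\beta B/3-B$ to the others. Lifetime autarky utility is then $0$ for agent $s$ and $-B$ for the others. At $x=0$, in any phase,
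$$\nu\cdot Z(s)\le B\big[\tfrac{2\beta}3(g^2+g+1)-(g+1)\big],$$
which is below $\nu\cdot U$ for large $B$, by (9). Also for large $B$, coordinate $s$ of $Z(s)$ exceeds coordinate $s$ of the other five limit vectors. We can therefore attach to $Z(s)$ a strictly positive weight vector, close to the $s$th unit vector, that strictly prefers it to those five.

We now have six groups of pairs $(U,\nu)$. By the gluing argument, for small $\varepsilon$ there is $\theta>0$ such that all ordered pairs satisfy
$$\nu\cdot(U-\tilde U)\ge\theta\big(\|\Delta U\|^2+\|\Delta\nu\|^2\big).$$

**Goods.** Let $\mathbf e_j$ be the $j$th unit vector, and let $Y$ be a large positive vector. For each pair $(U,\nu)$, give agent $j$ the triple
$$c_j=\tfrac13(Y-U)+U_j\mathbf e_j,\qquad q_j=\nu/\nu_j,\qquad\text{utility }U_j .$$
The bundles are positive and sum to $Y$. For agent $j$,
$$D=\frac{\nu\cdot(U-\tilde U)}{3\nu_j}.$$
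Thus (6) holds, and Lemma 2 gives a regular $u_j$. Let the endowments in state $s$ be the bundles attached to $Z(s)$.

**Optimality.** After the phase has been updated, agent $s_t$ has age $0$ or $1$. His surplus is therefore $0$ or $\zeta+x>0$. The other agents have surplus $V^k+B>0$. The plan is sustainable. At $x=0$ it takes finitely many values, and each agent's bundle differs from his endowment because $D>0$ across groups. Lemma 3*i)* gives **A3**.

Start from $\mu_0=\nu(x)$. When the phase advances, keep two weights fixed and raise that of the new agent of age $0$, so that the vector becomes proportional to $\nu(x')$. This agent has zero surplus. For small $\varepsilon$ he moves from the bottom to the top, and the largest weight is multiplied by the factor stated in the theorem. Finally, $\nu_jq_j=\nu$ for every $j$, and $\beta g(1+\varepsilon)<1$ for small $\varepsilon$. Lemma 3*ii)* applies. ■

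### Appendix D (Proof of Theorem 5)

Put $N=n-1$ and $d=n-2$. Choose $g\in(g_0,1/\beta)$ and $\kappa>1$ with
$$\kappa(\beta g)^{N/2}<1,\qquad\frac dN\log\kappa>H_0 .$$
Let $\mathcal E$ be the economy of Theorem 2 with $K=\{N\}$, $I=[-1,2]$ and $f_r(z)=f(z)=\operatorname{dist}(\kappa z,2\mathbb Z)$ for $r\ne0$.

For $z\in I^d$, let $\Gamma(z)$ give weight $0$ to age $0$, weight $g^{-k}(1+\varepsilon z^k)$ to each age $1\le k\le d$, and weight $g^{-N}$ to age $N$. In $\mathcal E$, every $N$ periods apply $f$ once to each coordinate of $z$.

**Step 1: a horseshoe.** We use Misiurewicz's theorem (1979; see Ruette, 2017, Chapter 4). If a continuous interval map has entropy greater than $\lambda>0$, then for arbitrarily large $k$ there are at least $e^{\lambda k}$ disjoint closed intervals, each mapped by the $k$th iterate over all of them.

Apply this to $f^n$ on $[0,1]$, discard the two outermost intervals, and shrink the rest. We obtain a multiple $P$ of $n$ and disjoint closed intervals $J_1,\dots,J_p$ with
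$$\frac{d\log p}{PN}>H_0 .$$
The map $f^P$ sends one endpoint of each $J_i$ strictly below all these intervals, and the other strictly above them. After $PN$ periods the exogenous state has returned to its initial value. Let $\Phi(z)=(f^P(z^1),\dots,f^P(z^d))$.

**Step 2: continuity in the economy.** Write allocations as shares of the aggregate endowment. A nearby economy $\mathcal E'$ then has the same action sets as $\mathcal E$, and $h'$ is uniformly close to $h$. In particular, it satisfies **A3** with $\eta/2$.

A plan that is sustainable in one economy becomes sustainable in the other after mixing it with the plan of **A3**, with a mixing weight of order $\|h'-h\|_\infty$. Hence $W'\to W$ and $F'\to F$, uniformly on bounded sets, as $\mathcal E'\to\mathcal E$. Since $F'(\nu,s)\ge\eta|\nu|/2$, minimizers in **SPFE** stay bounded, and their limit points are minimizers for $\mathcal E$.

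The co-state path from $\Gamma(z)$ is unique in $\mathcal E$. By induction on $t$ and compactness of $I^d$, all co-state paths from $\Gamma(z)$ in $\mathcal E'$ are close to it up to date $PN$, uniformly in $z$.

Next, we show that the allocations are interior. At the weights on a path of $\mathcal E$, any static maximizer must give age $k$ a maximizer of $u(c)-q^k\cdot c$. The set of such maximizers is convex and contains $c^k$. It misses the sphere of radius $\rho_0$ around the benchmark bundle, because that sphere lies in $C$, where $D>0$. So it lies inside the ball. By upper hemicontinuity, the optimal allocations of $\mathcal E'$ before date $PN$ stay in a compact set of strictly positive allocations.

By Lemma 1*ii)*, all minimizers at a given date in $\mathcal E'$ support the same interior allocation, so they are proportional. They have the same positive value of the homogeneous function $F'$, so they are equal. The path up to date $PN$ is thus unique. The limit argument above, applied with $\mathcal E'$ held fixed, shows that it is continuous in $z$.

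**Step 3: the return map.** In $\mathcal E'$ we can now write
$$\mu_{PN}=\lambda(z)\big[\Gamma(\Phi'(z))+\xi(z)\,\mathbf e\big],$$
where $\mathbf e$ is the unit vector of the agent of age $0$. The map $\Phi'$ is continuous and uniformly close to $\Phi$, so it sends $I^d$ into itself. Also, $\lambda(z)$ is close to $g^{PN}>g_0^{PN}$, and $\xi(z)$ is bounded above by a number smaller than $1$.

The minimizer of **SPFE** at $\Gamma(\Phi'(z))$ gives age $0$ a weight close to $1$. It therefore remains feasible, and optimal, when $\xi(z)\mathbf e$ is added to the lower bound. By homogeneity and Lemma 1*ii)*, the contract continues from date $PN$ as the optimal contract from $\Gamma(\Phi'(z))$. It follows that $M=\Gamma(I^d)$ grows at rate $g_0$.

**Step 4: counting contracts.** Take any boxes $Q_0,\dots,Q_{T-1}$, each a product of $d$ of the intervals $J_i$. On $\prod_iQ_i$ consider the map
$$(z_i)_i\longmapsto\big(\Phi'(z_i)-z_{i+1}\big)_i,\qquad z_T=z_0 .$$
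By Step 1, when $\Phi'$ is close enough to $\Phi$, component $(i,k)$ has opposite signs on the two faces where $z_i^k$ is an endpoint. The Poincaré–Miranda theorem states that a continuous map on a box with this sign property has a zero. Hence $\Phi'$ has orbits with all $p^{dT}$ itineraries.

Two orbits in different boxes at step $i$ have normalized weights $\mu_{iPN+1}/|\mu_{iPN+1}|$ that are a fixed distance apart. This is true in $\mathcal E$, and persists in $\mathcal E'$ by Step 2. At interior optima the normalized weights are a uniformly continuous function of the allocation, since they are inversely proportional to marginal utilities. The two allocations therefore differ by some $\epsilon_0>0$ that does not depend on $T$.

For $\epsilon<\min\{1,\epsilon_0/2\}$ we obtain $\mathcal N(TPN,\epsilon)\ge p^{dT}$. Thus $H(M)\ge d\log p/(PN)>H_0$. ■
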